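# Work-Efficient Term Rewriting Can Be Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an unconditional trade-off between the number of rewrite steps (work) and the number of parallel-innermost steps (span). We exhibit a function on terms, the symbolic iteration of an update rule on an acyclic graph, that one orthogonal rewrite system computes with work $O(n)$, and another with work $O(n\log n)$ and span $O(\log^3 n)$, on well-formed inputs of size $n$. Yet every rewrite system that computes it with linear work has span at least $n/(\log n)^{O(1)}$. In general, span $n/p$ requires work $\Omega(n\log p/\log\log n)$, which is tight up to the factor $\log\log n$. As usual for runtime complexity, each rewrite step has unit cost, even if it duplicates a subterm.

## 1 Introduction

Several techniques now bound the parallel complexity of a given functional program [9,12]. For term rewrite systems (TRSs), Baudon, Fuhs and Gonnord [3,4] introduced parallel-innermost runtime complexity, with the aim of telling a compiler which functions are worth parallelising. If such an analysis finds no parallelism, the compiler may still look for a better program. It will want one that is *work-efficient*, i.e., one that does not perform asymptotically more steps in total. Suppose that a function has a highly parallel program. Does it then have a work-efficient program with at least a polynomial speed-up?

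We show that for parallel-innermost rewriting the answer is no. Consider an acyclic graph with vertices $0,\dots,2^w-1$, where vertex $v\geq1$ has neighbours $a_1(v),\dots,a_d(v)<v$. Figure 1 updates a value at each vertex $w$ times, using a binary constructor $\circ$.

```
repeat w times, simultaneously for all v >= 1:
    x[v] := x[a1(v)] ∘ (x[a2(v)] ∘ ... (x[ad(v)] ∘ x[v]))
```
*Fig. 1. Symbolic iteration on an acyclic graph*

There are two natural ways to program this with rewrite rules. We can proceed vertex by vertex and store the whole history of each vertex. Each neighbour is then looked up once, and the work is linear in the input size $n$. Or we can proceed round by round. This is highly parallel, but the lookups must be repeated in every round, and the work is of order $n\log n$.

Our main theorem says that no TRS escapes this choice. If a TRS computes the result of Figure 1 with work $W$ and span $S$, then
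$$W\in\Omega\!\left(\frac{n\,\log(n/S)}{\log\log n}\right).$$
Thus linear work permits at most a polylogarithmic speed-up, although one logarithmic factor of extra work reduces the span to $O(\log^3n)$. The TRS may be non-confluent and non-left-linear, and it may be given any $\circ$-free precomputation on the graph at no cost. To our knowledge, this is the first result that rules out work-efficient parallelisation of a highly parallel function for all TRSs at once.

The theorem is about immutable data. If records can be updated in place, then each vertex can keep pointers to its neighbours, and the second method has linear work too.

Section 2 fixes the cost model. Section 3 defines the function and gives the upper bounds. Section 4 turns parallel rewrite sequences into straight-line programs from whose fragments edges of the graph can be read off. Section 5 shows that a short span forces these programs to describe the same edges many times, and derives the lower bounds. Section 6 discusses related work. All proofs are in the appendix.

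## 2 Term Rewriting, Work, and Span

We use standard notation for term rewriting [2]. A TRS $\mathcal R$ is a finite set of rules $\ell\to r$ over a finite signature, where $\ell$ is not a variable and contains all variables of $r$. Root symbols of left-hand sides are *defined*, and the other symbols are *constructors*. A term $f(t_1,\dots,t_k)$ is *basic* if $f$ is defined and no $t_i$ contains a defined symbol. A redex is *innermost* if its proper subterms are normal forms. An *innermost step* contracts one innermost redex. A *parallel-innermost step* $s\rightrightarrows t$ contracts all innermost redexes of a reducible term $s$ simultaneously [7,3].

The *innermost runtime complexity* $\mathrm{irc}_{\mathcal R}(n)$ is the supremum of the lengths of innermost rewrite sequences from basic terms of size at most $n$. The *parallel-innermost runtime complexity* $\mathrm{pirc}_{\mathcal R}(n)$ is defined in the same way with $\rightrightarrows$ [3]. We need these measures for individual sequences.

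**Definition 1 (Work, Span).** The *span* of a sequence $t_0\rightrightarrows\dots\rightrightarrows t_S$ is $S$. Its *work* is the total number of redexes that it contracts.

If $t_0$ is basic of size $n$, then the span is at most $\mathrm{pirc}_{\mathcal R}(n)$. The work is at most $\mathrm{irc}_{\mathcal R}(n)$, because the redexes can also be contracted one at a time. For an orthogonal TRS, all innermost sequences from a term to its normal form have the same length, so the work is exactly the sequential runtime.

**Example 1 (Map).** For a defined symbol $f$, we write $f^*$ for the symbol that applies $f$ throughout a tree or a list, passing on any further arguments $\vec z$:
$$\begin{aligned}
f^*(\mathsf{Tree}(x,y),\vec z)&\to\mathsf{Tree}(f^*(x,\vec z),f^*(y,\vec z)) &\qquad f^*(\mathsf{Leaf}(x),\vec z)&\to\mathsf{Leaf}(f(x,\vec z))\\
f^*(x:y,\vec z)&\to f(x,\vec z):f^*(y,\vec z) & f^*(\mathsf{Nil},\vec z)&\to\mathsf{Nil}
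\end{aligned}$$
If each call to $f$ takes one step, then $f^*$ has work $\Theta(2^w)$ and span $\Theta(w)$ on a complete tree of height $w$.

Logarithms are to base 2. We write $H(X)$ for Shannon entropy and $I(X;Y)$ for mutual information.

## 3 Finding Upper Bounds for Graph Iteration

We first make Figure 1 precise.

**Definition 2 (Graph Terms, $\mathrm{Iter}$).** Let $w\ge2$, $N=2^w$ and $d=2w^2$. A *vertex* is a number $v\in\{0,\dots,N-1\}$. Its *address* $\bar v$ is the list of its $w$ binary digits, most significant first. A *slot* is a pair $(v,i)$ with $v\geq1$ and $1\le i\le d$. A *graph* assigns a *neighbour* $a_i(v)<v$ to each slot, with repetitions allowed.

We identify a graph with the complete binary tree of height $w$ whose $v$-th leaf is
$$\mathsf{Leaf}\big(\langle\bar v,\ [\overline{a_1(v)},\dots,\overline{a_d(v)}]\rangle\big),$$
where the list is empty for $v=0$. The set of these terms is $\mathcal G_w$. For $G\in\mathcal G_w$, let $x_0(v)=\bar v$, let $x_l(0)=\bar 0$ for all $l$, and for $v\ge1$ let
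$$x_{l+1}(v)=x_l(a_1(v))\circ\big(x_l(a_2(v))\circ\cdots(x_l(a_d(v))\circ x_l(v))\cdots\big).$$
Then $\mathrm{Iter}(G)$ is the complete binary tree whose $v$-th leaf is $\mathsf{Leaf}(x_w(v))$.

All terms in $\mathcal G_w$ have the same size $n\in\Theta(2^ww^3)$, so $w\in\Theta(\log n)$. The term $\mathrm{Iter}(G)$ has $\Theta(n)$ distinct subterms. Written out as a tree, it has size $n^{\Theta(\log\log n)}$. Our upper bounds therefore rely on the unit cost of duplicating steps that underlies $\mathrm{irc}$ and $\mathrm{pirc}$.

**Definition 3 (Computing $\mathrm{Iter}$).** A TRS *computes $\mathrm{Iter}$ on $\mathcal G_w$ with work $W$ and span $S$* if for each $G\in\mathcal G_w$ there are

- a ground basic term $f(G,t_1,\dots,t_k)$, with $k\geq0$, that does not contain $\circ$, and
- a $\rightrightarrows$-sequence from this term to the normal form $\mathrm{Iter}(G)$, with work at most $W$ and span at most $S$.

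The arguments $t_i$ may depend on $G$ in any way, and one successful sequence suffices. Both liberties strengthen the lower bounds.

**Example 2 (Iteration in Groups).** The following orthogonal TRS $\mathcal R_{\mathrm{it}}$ takes a graph and a unary number $k\le w$. It divides the vertices into $2^k$ groups of consecutive vertices. It handles the groups one after the other, and the vertices of a group in parallel.
$$\begin{aligned}
\mathsf{main}(g,k)&\to\mathsf{out}^*(\mathsf{run}(k,k,g,\mathsf{init}^*(g,k)))\\
\mathsf{run}(\mathsf{Succ}(j),k,\mathsf{Tree}(g,g'),t)&\to\mathsf{run}(j,k,g',\mathsf{run}(j,k,g,t))\\
\mathsf{run}(\mathsf{Zero},k,g,t)&\to\mathsf{put}(k,\mathsf{first}(g),\mathsf{done}^*(\mathsf{loop}(\mathsf{first}(g),\mathsf{link}^*(g,t))),t)\\
\mathsf{step}(\langle z:zs,rs\rangle,s)&\to\langle\mathsf{fold}(rs,s,z):z:zs,\ \mathsf{next}^*(rs)\rangle
\end{aligned}$$
$$\begin{aligned}
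\mathsf{init}(\langle a,as\rangle,k)&\to\mathsf{Loc}(\mathsf{drop}(k,a)) &\quad \mathsf{link}(\langle a,as\rangle,t)&\to\langle a:\mathsf{Nil},\mathsf{get}^*(as,t)\rangle\\
\mathsf{loop}(\mathsf{Nil},s)&\to s & \mathsf{loop}(b:a,s)&\to\mathsf{loop}(a,\mathsf{step}^*(s,s))\\
\mathsf{fold}(\mathsf{Nil},s,z)&\to z & \mathsf{fold}(r:rs,s,z)&\to\mathsf{val}(r,s)\circ\mathsf{fold}(rs,s,z)\\
\mathsf{val}(\mathsf{Loc}(a),s)&\to\mathsf{cur}(\mathsf{get}(a,s)) & \mathsf{val}(\mathsf{Old}(z:zs),s)&\to z\\
\mathsf{next}(\mathsf{Loc}(a))&\to\mathsf{Loc}(a) & \mathsf{next}(\mathsf{Old}(z:zs))&\to\mathsf{Old}(zs)\\
\mathsf{cur}(\langle z:zs,rs\rangle)&\to z & \mathsf{done}(\langle zs,rs\rangle)&\to\mathsf{Old}(\mathsf{rev}(zs))\\
\mathsf{out}(\mathsf{Old}(zs))&\to\mathsf{last}(zs)
\end{aligned}$$
The remaining symbols are defined by the usual recursions along a single list or branch:

- $\mathsf{get}(a,t)$ is the content of the leaf of $t$ at address $a$.
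- $\mathsf{first}(g)$ is the address stored in the leftmost leaf of $g$.
- $\mathsf{drop}(k,a)$ removes the first $k$ bits of $a$.
- $\mathsf{put}(k,a,s,t)$ replaces the subtree of $t$ at the first $k$ bits of $a$ by $s$.
- $\mathsf{rev}$ reverses a list using an accumulator, and $\mathsf{last}$ returns its last element.

A neighbour in an earlier group is looked up once, and its history is then consumed element by element ($\mathsf{Old}$). A neighbour in the same group is looked up in every round, by an address of $w-k$ bits ($\mathsf{Loc}$).

**Theorem 1 (Upper Bounds for $\mathrm{Iter}$).** *For every power of two $p$ with $1\le p\le2^w$, the TRS $\mathcal R_{\mathrm{it}}$, called with $k=w-\log p$, computes $\mathrm{Iter}$ on $\mathcal G_w$ with work $O(n\log 2p)$ and span $O(n/p)$.*

The two methods from the introduction are the extreme cases. For $p=1$ we get work $O(n)$. For $p=2^w$ we get work $O(n\log n)$ and span $O(\log^3n)$. In both cases a few more rules obtain $k$ from $G$, so no second argument is needed.

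## 4 From Parallel-Innermost Rewriting to Straight-Line Programs

To reason about all TRSs at once, we discard their control structure and keep only the way in which they move data.

**Definition 4 (Straight-Line Program).** A *heap* consists of immutable *cells*, each with a symbol and pointers to its children. A *data cell* has a symbol of the TRS and data cells as children, so it has a term as its *value*. The other cells have auxiliary symbols from a fixed finite set. A *straight-line program* is a sequence of instructions over a fixed finite set of registers. An instruction copies a register, loads a specified child of the cell in a register, or allocates a cell with a specified symbol whose children are taken from specified registers.

There are only finitely many instructions, so each carries $O(1)$ bits of information. The next lemma serialises a parallel computation at constant overhead while retaining its time structure.

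**Lemma 1 (Serialisation in Phases).** *For each TRS there are a finite instruction set and an integer $c$ with the following property. Consider a nonempty $\rightrightarrows$-sequence from a ground basic term $s$ to a normal form $s'$, with work at most $W$ and span at most $S$. Then there is a straight-line program of length at most $cW$, divided into $T=cS$ consecutive and possibly empty phases, such that, when it is run on a heap representing $s$:*

*(a) some data cell of the final heap has value $s'$;*

*(b) the children of a data cell allocated in phase $t$ exist before phase $t$.*

Now fix $G\in\mathcal G_w$, a sequence as in Definition 3, and its program. We assign the initial cells to phase 0.

**Definition 5 (Spine, Foot, Annotated Phase).** A *$(v,l)$-cell* is a data cell with value $x_l(v)$, where $0\le l\le w$. Let $\theta(v,l)$ be the earliest phase of such a cell; one exists by Lemma 1(a). A $(v,l)$-cell is *proper* if $v,l\geq1$. The *spine* of a proper cell consists of the first $d$ cells on its rightmost branch, and the last of these is its *foot*.

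We *mark* each instruction that allocates a proper cell. We *tag* with $v$ each instruction that allocates the foot of a proper $(v,l)$-cell. Phase $t$ with these annotations is denoted $X_t$. For an interval $J$ of phases, let $X_J=(X_t)_{t\in J}$.

**Definition 6 (Revealed Slot).** An interval $J$ *reveals* the slot $(v,i)$ if there is a proper $(v,l)$-cell such that the left child of its $i$-th spine cell is proper, and the spines of both proper cells are allocated within $J$. Let $F_J$ be the set of pairs $((v,i),a_i(v))$ such that $J$ reveals $(v,i)$.

**Lemma 2 (Information in Phases).**

*(a) In a prefix-free code that does not depend on $G$, the phases $X_1,\dots,X_T$ have total length $O(W+T)$.*

*(b) $F_J$ is a function of $X_J$ alone. It grows with $J$, and $|F_J|$ is at most the number of instructions in $J$.*

*(c) For $v\ge1$ and $l<w$, we have $\theta(v,l+1)\ge\theta(v,l)+d$, and $\theta(v,l+1)>\theta(u,l)$ for each neighbour $u$ of $v$.*

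*(d) If $l+3\le w$ and $\theta(a_i(v),l+1)>\theta(v,l)$, then the interval $(\theta(v,l),\theta(v,l+3)]$ reveals $(v,i)$.*

**Example 3 (Example 2 continued).** For $p=1$, the whole history of each neighbour exists before $x_1(v)$ does. So the premise of (d) fails for all $l\ge1$. For $p=2^w$, it holds for all $l\le w-3$ and all neighbours other than 0. These slots are then revealed by $\lfloor w/3\rfloor$ disjoint intervals.

## 5 Finding Lower Bounds for Work and Span

We now show that on suitable graphs, every computation with a short span behaves like the second case of Example 3.

**Definition 7 (Random Graph $G_{w,m}$).** Let $m$ be a power of two with $2\le m\le N/2$. Divide the vertices into $M=N/(2m)$ *blocks* of $2m$ consecutive vertices. Each block has a *lower* and an *upper half*. All neighbours are chosen independently, as follows.

- The first $w^2$ slots of $v\geq1$ are *long*. For each *scale* $j\in\{1,\dots,w\}$, exactly $w$ of them are uniform on $\{\max(0,v-2^j),\dots,v-1\}$.
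- If $v$ is in an upper half, its other $w^2$ slots are *short*. They are uniform on the lower half of the same block.
- All remaining slots have the neighbour 0.

We write $\mathcal E$ for the set of short slots, so $|\mathcal E|=Mmw^2$ and $w|\mathcal E|\in\Theta(n)$.

Each short slot carries $\log m$ bits. The long slots prevent a computation from finishing the lower half before the upper half in many blocks at the same time. In the next lemma, $\alpha$ and $\beta$ stand for $\theta(\cdot,l)$ and $\theta(\cdot,l+1)$.

**Lemma 3 (Short Span Forces Overlap).** *Let $w$ be sufficiently large, $m\ge w$, and $8(T+1)\le M$. With probability at least $1/2$, the graph $G_{w,m}$ has the following property. Let $\alpha,\beta$ be any maps from vertices to $\{0,\dots,T\}$ such that $\alpha(u)<\beta(v)$ whenever $u$ is a neighbour of $v$. Then at least $|\mathcal E|/16$ short slots $(v,i)$ satisfy $\beta(a_i(v))>\alpha(v)$.*

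By Lemma 2(d), an average short slot is thus revealed by $\Omega(w)$ disjoint intervals. We would like to charge $\log m$ bits for each of them. But intervals of different slots may overlap, and they can share information.

**Example 4 (Repetition at a Discount).** Let $Z_1,Z_2$ be independent and uniform on $\mathbb Z_m$, and let $(X_1,X_2,X_3)=(Z_1,Z_1+Z_2,Z_2)$. The intervals $\{1\}$ and $\{2,3\}$ both determine $Z_1$. The intervals $\{1,2\}$ and $\{3\}$ both determine $Z_2$. So four descriptions cost only $3\log m$ bits.

The next lemma, which does not mention rewriting, limits this discount to a factor doubly logarithmic in the number of phases.

**Lemma 4 (Cost of Repetition).** *Let $(Z_e)_{e\in\mathcal E}$ be finitely many independent random variables, each uniform on a set of size $m$. Let $h=2^g$ and $m\ge4h^2$, and let $X_1,\dots,X_{2^h}$ be finite-valued random variables on the same probability space. Suppose that each interval $J$ has a set $F_J\subseteq\{(e,Z_e)\mid e\in\mathcal E\}$ that is a function of $X_J$ and grows with $J$. Suppose also that $\sum_J|F_J|\le L$ for each partition into intervals. Let $k_e$ be the largest number of pairwise disjoint intervals $J$ with $(e,Z_e)\in F_J$. Then*
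$$\mathbb E\sum_{e\in\mathcal E}k_e\ \le\ (2g+3)\,|\mathcal E|+\frac{8g+10}{\log m}\Big(L+\sum_tH(X_t)\Big).$$

Together, the four lemmas give our main result.

**Theorem 2 (Work–Span Trade-Off).** *For every TRS $\mathcal R$ there is $\gamma>0$ such that the following holds for all sufficiently large $w$. If $\mathcal R$ computes $\mathrm{Iter}$ on $\mathcal G_w$ with work $W$ and span $S$, then $W\ge\gamma n$, $S\ge\gamma\log^3n$, and*
$$W\ \ge\ \gamma\,\frac{n\log(n/S)}{\log\log n}.$$

So the two extreme cases of Theorem 1 have optimal work and optimal span, respectively. For every span in between, the work in Theorem 1 is optimal up to a factor $O(\log\log n)$. For the measures of [3], we obtain the following.

**Corollary 1 (No Work-Efficient Parallelisation).** *Let $\mathcal R$ be a TRS with a symbol $f$ such that, for all $w$ and $G\in\mathcal G_w$, the term $f(G)$ is basic and has the $\rightrightarrows$-normal form $\mathrm{Iter}(G)$.*

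*(a) If $\mathrm{irc}_{\mathcal R}(n)\in O(n)$, then $\mathrm{pirc}_{\mathcal R}(n)\in\Omega(n/\log^Cn)$ for some constant $C$.*

*(b) If $\mathrm{pirc}_{\mathcal R}(n)\in O(n^{1-\varepsilon})$ for some $\varepsilon>0$, then $\mathrm{irc}_{\mathcal R}(n)\in\Omega(n\log n/\log\log n)$.*

*Both statements remain true if the two measures are restricted to the start terms $f(G)$.*

At the parallel end of the range, the factor $\log\log n$ disappears, and the round-by-round method is optimal.

**Theorem 3 (Work at Optimal Span).** *If a TRS computes $\mathrm{Iter}$ on all $\mathcal G_w$ with work $W(n)$ and span $O(\log^3n)$, then $W(n)\in\Omega(n\log n)$.*

## 6 Related Work, Conclusion, and Future Work

*Related work.* The analyses in [3,4,9,12] concern a given program. This includes the lower bounds and the criterion for absence of parallelism in [3,4]. Our lower bounds concern every TRS for a given function. Blelloch and Greiner [5] relate work and span of call-by-value programs to parallel machines by simulations with logarithmic overheads. Corollary 1 shows that a logarithmic factor in work can separate polylogarithmic from nearly linear span.

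Kruskal, Rudolph and Snir [11] proposed work-efficiency combined with polynomial speed-up as the criterion for useful parallelism. In the setting of rewriting, $\mathrm{Iter}$ fails this criterion. Unconditional obstacles to efficient parallelisation are known from query models, for instance for searching a sorted table [15] and for fork-join computations with black-box updates [17]. There the algorithm cannot afford to inspect all the data. In our setting the whole input is known, and the cost lies in assembling the output. Goodrich, Jacob and Sitchinava [8] prove a span bound of $\Omega(\log n\log\log n)$ for implementing butterfly networks in the binary fork-join model without atomic operations.

The closest proof technique is Pippenger's separation of pure from impure Lisp [14]. He uses the fact that old cells cannot point to new ones, so that a permutation must be described anew each time it is applied to fresh data. Lemma 2(b) rests on this idea. In his problem, an on-line requirement makes the data fresh. Our problem has no such requirement, and freshness has to be derived from the span bound. Counting alternations in a binary tree goes back to Wilber [16], and to Pătraşcu and Demaine [13] for a tree over time. Lemma 4 adds a second tree, over the levels of the first, to handle intervals of widely varying length. The long slots and the covering argument for sparse blocks in Lemma 3 follow the depth-robust graphs of Erdős, Graham and Szemerédi [6] and of Alwen, Blocki and Harsha [1].

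*Conclusion and future work.* We have determined the trade-off between work and span of $\mathrm{Iter}$, over all TRSs, up to a factor $O(\log\log n)$ in the work. It follows that no transformation from TRSs to TRSs can both preserve work up to a constant factor and obtain a polynomial speed-up whenever the function admits one.

We leave open whether the factor $\log\log n$ can be removed from Theorem 2. Our function uses sharing in its output, and it would be interesting to have a similar bound for an output of linear tree size. We also do not know what happens for strategies that pass on a result before it has been fully evaluated, since Lemma 1 is specific to innermost rewriting.

## References

1. J. Alwen, J. Blocki, B. Harsha. Practical graphs for optimal side-channel resistant memory-hard functions. CCS 2017.
2. F. Baader, T. Nipkow. *Term Rewriting and All That*. Cambridge University Press, 1998.
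3. T. Baudon, C. Fuhs, L. Gonnord. Analysing parallel complexity of term rewriting. LOPSTR 2022. arXiv:2208.01005.
4. T. Baudon, C. Fuhs, L. Gonnord. On complexity bounds and confluence of parallel term rewriting. *Fundamenta Informaticae* 192(2):121–166, 2024.
5. G. E. Blelloch, J. Greiner. Parallelism in sequential functional languages. FPCA 1995.
6. P. Erdős, R. L. Graham, E. Szemerédi. On sparse graphs with dense long paths. *Computers & Mathematics with Applications* 1, 1975.
7. M.-L. Fernández, G. Godoy, A. Rubio. Orderings for innermost termination. RTA 2005.
8. M. T. Goodrich, R. Jacob, N. Sitchinava. Atomic power in forks: a super-logarithmic lower bound for implementing butterfly networks in the nonatomic binary fork-join model. SODA 2021.
9. J. Hoffmann, Z. Shao. Automatic static cost analysis for parallel programs. ESOP 2015.
10. S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.
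11. C. P. Kruskal, L. Rudolph, M. Snir. A complexity theory of efficient parallel algorithms. *Theoretical Computer Science* 71(1):95–132, 1990.
12. A. Moine, S. Westrick, J. Tassarotti. A separation logic for parallel time complexity with work and span credits. arXiv:2607.11582.
13. M. Pătraşcu, E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing* 35(4), 2006.
14. N. Pippenger. Pure versus impure Lisp. *ACM TOPLAS* 19(2), 1997.
15. M. Snir. On parallel searching. *SIAM Journal on Computing* 14(3), 1985.
16. R. Wilber. Lower bounds for accessing binary search trees with rotations. *SIAM Journal on Computing* 18(1), 1989.
17. Optimal deterministic parallel search in totally monotone matrices. arXiv:2612.46010.

## A Proofs

### A.1 Proof of Theorem 1

Let $y=w-k=\log p$. The groups are the subtrees of $G$ of height $y$, and $\mathsf{run}$ visits them from left to right. When a group is started, the table $t$ holds $\mathsf{Old}([x_0(u),\dots,x_w(u)])$ for each vertex $u$ of an earlier group. For every other vertex $u$ it holds $\mathsf{Loc}(a)$, where $a$ consists of the last $y$ bits of $\bar u$. Since $a_i(v)<v$, each neighbour lies in an earlier group or in the current one.

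The counter $\mathsf{first}(g)$ of $\mathsf{loop}$ has length $w$. By induction on $l$, after $l$ passes the leaf for $v$ holds the list $[x_l(v),\dots,x_0(v)]$ and one reference for each neighbour $u$. This reference is either $\mathsf{Old}([x_l(u),\dots,x_w(u)])$ or the local address of $u$. In both cases $\mathsf{val}$ returns $x_l(u)$, so $\mathsf{fold}$ returns $x_{l+1}(v)$. After $w$ passes, $\mathsf{done}$ and $\mathsf{put}$ establish the invariant for the next group. Finally $\mathsf{out}^*$ returns $\mathrm{Iter}(G)$.

For each vertex, $\mathsf{link}$ takes $O(dw)$ steps, each of the $w$ passes takes $O(d(y+1))$ steps, and everything else takes $O(w)$ steps. So the work is $O(Ndw(y+1))=O(n\log2p)$.

Within a pass, the leaves are processed in parallel, and the calls to $\mathsf{val}$ run alongside the recursion of $\mathsf{fold}$. Thus a pass has span $O(y+d)$, and a group has span $O(wd)$. The total span is $O(2^kwd)=O(n/p)$. ∎

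### A.2 Proof of Lemma 1

Let $\kappa$ be the largest size of a right-hand side.

*Phases.* We replay the rewrite sequence on a tree of *pending nodes*. Each pending node has a symbol, and each of its arguments is a pending node or a data cell whose value is a normal form. Initially only the root of $s$ is pending. In a phase, every node that has no pending child at the start of the phase *fires*. Let $q$ be the term formed by its symbol and the values of its arguments.

- If $q$ is a normal form, we allocate a data cell for $q$ and pass it to the parent.
- Otherwise $q$ is an innermost redex, which the given sequence contracts with some rule $\ell\to r$. We fetch a cell for each variable of $\ell$ from the arguments, using any one occurrence. We then replace the node by a copy of $r$ whose non-variable nodes are pending. If $r$ is a variable, its cell is passed to the parent.

Properties (a) and (b) are immediate. Each pending node fires once, so there are at most $1+\kappa W$ firings.

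*Number of phases.* Consider an occurrence of such a term $q$. Let $\sigma(q)$ be the number of parallel steps that normalise it, and let $\tau(q)$ be the number of phases that deliver its result. If $q$ is a normal form, then $\sigma(q)=0$ and $\tau(q)=1$. Otherwise, for each non-variable position $\pi$ of $r$, let $q_\pi$ be the term at $\pi$ once its arguments have been normalised. In both evaluations, $q_\pi$ is started as soon as its arguments are finished. Hence
$$\sigma(q)=1+\max_B\sum_{\pi\in B}\sigma(q_\pi),\qquad\tau(q)=1+\max_B\sum_{\pi\in B}\tau(q_\pi),$$
where $B$ ranges over the sets of non-variable positions on a branch of $r$. (The first equation is the one behind the Parallel Dependency Tuples of [3].) By induction, each redex satisfies
$$\tau(q)\le1+\kappa+(\kappa+1)(\sigma(q)-1)=(\kappa+1)\sigma(q).$$
So there are at most $(\kappa+1)S$ phases.

*Number of instructions.* The program is chosen for the given sequence, so it performs no tests and only has to move pointers. A pending node is *branching* if it has at least two pending children. Cut the pending tree below each branching node. This gives paths, called *segments*, each of which ends in a leaf or a branching node.

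We store a pending node as an auxiliary cell pointing to its finished arguments. We store a segment as the list of its nodes, lowest first, together with pointers to its child segments. A phase traverses the tree of segments depth-first, using a stack of auxiliary cells, and rebuilds it.

A firing removes or adds $O(1)$ nodes at the head of a list and creates $O(1)$ segments. The node that receives a result is also at the head of a list. A tree with $\lambda$ leaves has fewer than $\lambda$ branching nodes and fewer than $2\lambda$ segments. So a phase with $\lambda$ firings costs $O(\lambda)$ instructions, apart from one further operation.

This operation is needed when a branching node is left with exactly one pending child. We then join two segments by copying the lower list onto the upper one, which happens at most once per node. Suppose that the node was created $z\geq1$ phases earlier. The height of the pending tree below it was at most $\kappa$ at creation and has grown by at most $\kappa$ per phase. So the copy costs $O(z)$.

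The number of pending children of a node never increases. Hence the node was branching at the start of each of these $z$ phases. The sum of all these values $z$ is therefore at most the number of branching nodes summed over all phases, which is less than the number of firings. The whole program has length $O(W)$. ∎

### A.3 Proof of Lemma 2

For $v\geq1$, the rightmost branch of $x_l(v)$ passes through exactly $ld$ symbols $\circ$ and then reaches $\bar v$. So the value of a spine cell determines $v$, $l$, and the index of the cell in its spine. In particular, tags are well defined. Moreover, a spine cell determines the foot below it, so spines with different feet are disjoint. All spine cells are allocated by the program, since the start term does not contain $\circ$.

(a) By disjointness, there are at most $cW/d$ feet. We use $O(1)$ bits per instruction, $w$ further bits per tag, and $O(1)$ bits to end a phase. As $w\le d$, the total is $O(W+T)$.

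(b) Call a cell *old* if it exists before $J$. At the start of $J$ the registers hold only old cells, and the children of an old cell are old. Execute $X_J$ with a single symbol $\bot$ in place of all old cells, letting each load from $\bot$ return $\bot$. By induction over the instructions, a register holds $\bot$ if its true content is old, and otherwise it holds the correct new cell.

Thus $X_J$ determines the cells allocated within $J$, the pointers among them, and their marks and tags. We can therefore find all configurations described in Definition 6. In each of them, the first foot has tag $v$. The left child in question has value $x_{l-1}(a_i(v))$, so the second foot has tag $a_i(v)$. This determines $F_J$.

Monotonicity in $J$ is clear from the definition. Distinct revealed slots are witnessed by distinct spine cells allocated within $J$, which bounds $|F_J|$.

(c) A $(v,l+1)$-cell has a $(v,l)$-cell $d$ steps down its rightmost branch. It also has a $(u,l)$-cell strictly below it for each neighbour $u$. Apply Lemma 1(b).

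(d) Let $u=a_i(v)$. Since $\bar0$ occurs in $G$, we have $\theta(0,l+1)=0$, so the premise gives $u\geq1$. Take a $(v,l+3)$-cell allocated in phase $\theta(v,l+3)$. Its foot has a $(v,l+2)$-cell as right child, so the foot is allocated after phase $\theta(v,l+2)\ge\theta(v,l)$.

The left child of its $i$-th spine cell is a $(u,l+2)$-cell, which is proper. The foot of this cell has a $(u,l+1)$-cell as right child, so it is allocated after phase $\theta(u,l+1)>\theta(v,l)$. By Lemma 1(b), both spines are allocated within $(\theta(v,l),\theta(v,l+3)]$. ∎

### A.4 Proof of Lemma 3

We establish one property of the short slots and one of the long slots, each with probability at least $3/4$.

*Short slots.* Fix a block, a set $A$ of $m/2$ upper vertices, and a set $B$ of $m/2$ lower vertices. The number of short slots leading from $A$ to $B$ is binomial with mean $mw^2/4$. By the Chernoff bound [10], a binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $\exp(-\nu/8)$. There are at most $M4^m$ choices of the block, $A$ and $B$, and $M4^m\exp(-mw^2/32)\le1/4$ for large $w$. So with probability at least $3/4$:

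(P1) For all these choices, at least $mw^2/8$ short slots lead from $A$ to $B$.

*Long slots.* Number the blocks $0,\dots,M-1$. A *pattern* consists of a set $\Gamma$ of at least $M/2$ blocks and, for each $b\in\Gamma$, a time $\tau_b\in\{0,\dots,T\}$ and two subsets $P_b,Q_b$ of block $b$ with at least $m/2$ elements each. A pair $b<b'$ in $\Gamma$ is *inverted* if $\tau_b\ge\tau_{b'}$. We first show that every pattern satisfies
$$\sum_{(b,b')\text{ inverted}}\frac1{b'-b}\ \ge\ \frac M{64}.\tag{1}$$

Call $b\in\Gamma$ *sparse* if, for some $b<b'\le M$, fewer than a quarter of the blocks in $[b,b')$ belong to $\Gamma$. Repeatedly take such an interval for the least sparse block not yet covered. This covers the sparse blocks by disjoint intervals, so there are at most $M/4$ of them. Moreover, at most $T+1\le M/8$ blocks of $\Gamma$ are the last with their time. Hence at least $M/8$ blocks $b\in\Gamma$ are not sparse and have a next block $b^+\in\Gamma$ with $\tau_{b^+}=\tau_b$.

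Fix such a block $b$, and let $z\in\Gamma\cap[b,b^+)$. If $\tau_z\ge\tau_b$, then $(z,b^+)$ is inverted. Otherwise $(b,z)$ is inverted. This gives at least $(b^+-b)/4$ distinct inverted pairs, each at distance at most $b^+-b$. Together they contribute at least $1/4$ to the sum in (1). An inverted pair arises from at most two blocks $b$, since its first component is $b$ or its second component is $b^+$. This proves (1).

Call a pattern *refuted* if, for some inverted pair $(b,b')$, a vertex of $P_{b'}$ has a neighbour in $Q_b$. Fix a pattern, an inverted pair, $v\in P_{b'}$ and $u\in Q_b$. Then $1\le v-u\le4m(b'-b)$. So the least scale $j$ with $2^j\ge v-u$ satisfies $2^j\le8m(b'-b)$. Each of the $w$ slots of $v$ at this scale has the neighbour $u$ with probability at least $2^{-j}$. By (1), the expected number of long slots that refute the pattern is at least
$$w\cdot\frac{m^2}4\cdot\frac1{8m}\cdot\frac M{64}=\frac{wN}{4096}.$$
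The slots are independent, so the pattern is unrefuted with probability at most $\exp(-wN/4096)$. There are at most $(T+2)^M4^N\le2^{wM}4^N\le8^N$ patterns, because $m\geq w$. So for large $w$, with probability at least $3/4$:

(P2) Every pattern is refuted.

*Conclusion.* Assume (P1) and (P2), and let $\alpha,\beta$ be as in the lemma. For each block $b$, choose $\tau_b\in\{0,\dots,T\}$ such that at least $m/2$ upper vertices have $\alpha\le\tau_b$ and at least $m/2$ have $\alpha\ge\tau_b$. Let $Q_b$ be the set of upper vertices with $\alpha\ge\tau_b$, and let $P_b$ be the set of lower vertices with $\beta\le\tau_b$. Put $\Gamma=\{b\mid|P_b|\ge m/2\}$.

If $|\Gamma|\ge M/2$, these data form a pattern. By (P2), there are an inverted pair $(b,b')$ and a vertex $v\in P_{b'}$ with a neighbour $u\in Q_b$. But then $\tau_b\le\alpha(u)<\beta(v)\le\tau_{b'}$, a contradiction.

So more than $M/2$ blocks lie outside $\Gamma$. Each of them has at least $m/2$ lower vertices with $\beta>\tau_b$ and at least $m/2$ upper vertices with $\alpha\le\tau_b$. By (P1), these blocks provide at least $(M/2)\cdot mw^2/8=|\mathcal E|/16$ slots as required. ∎

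### A.5 Proof of Lemma 4

Let $\eta=\sum_tH(X_t)$, and put $F_\emptyset=\emptyset$. Say that $J$ reveals $e$ if $(e,Z_e)\in F_J$.

*Step 1: common slots give mutual information.* We claim that all intervals $A,B$ satisfy
$$I(X_A;X_B)\ \ge\ \frac{\log m}2\,\mathbb E|F_A\cap F_B|-\frac2{\sqrt m}\,\mathbb E|F_A|.\tag{2}$$
Fix a value of $X_A$, and let $F$ be the corresponding value of $F_A$. Let $P$ be the conditional distribution of $X_B$, and let $Q$ be its unconditional distribution. Put $\varphi=\frac12(\log m)\,|F\cap F_B|$, which is a function of $X_B$. By Jensen's inequality, the relative entropy $D(P\|Q)$ satisfies
$$\mathbb E_P\varphi-D(P\|Q)=\mathbb E_P\log(2^\varphi Q/P)\le\log\mathbb E_Q2^\varphi.$$
Now $|F\cap F_B|$ is at most the number of pairs $(e,z)\in F$ with $Z_e=z$. Unconditionally, these are $|F|$ independent events of probability $1/m$. Therefore
$$\mathbb E_Q2^\varphi\le\Big(1+\frac{\sqrt m-1}m\Big)^{|F|}\le2^{2|F|/\sqrt m}.$$
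The average of $D(P\|Q)$ over the values of $X_A$ is $I(X_A;X_B)$, so (2) follows.

*Step 2: few tests are passed.* The *dyadic intervals of level $j$* partition $\{1,\dots,2^h\}$ into consecutive intervals of length $2^j$. A *range of width $\rho$* is an interval of levels $[j,j+\rho]\subseteq[0,h]$, where $\rho$ is a power of two that divides $j$.

A *right test* consists of a range $[j,j+\rho]$ and a dyadic interval $A$ of level $j$. Let $A^+$ be the dyadic interval of level $j+\rho$ that contains $A$, and let $B$ be the part of $A^+$ to the right of $A$. We say that $e$ *passes* the test if both $A$ and $B$ reveal $e$. *Left tests* are defined symmetrically.

Fix a width and a side. We have $I(X_A;X_B)=H(X_A)+H(X_B)-H(X_{A\cup B})$. So for a fixed $A^+$, the sum over its subintervals $A$ of level $j$ telescopes:
$$\sum_{A}I(X_A;X_B)=\sum_AH(X_A)-H(X_{A^+}).$$
Summing over all $A^+$ and all ranges of the given width telescopes again, to at most $\eta$. The sum of $|F_A|$ over the same tests is at most $hL$. By (2) and $\sqrt m\ge2h$, the expected number of passes of these tests, summed over all $e$, is at most
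$$\Lambda=\frac{2(\eta+L)}{\log m}.\tag{3}$$

*Step 3: many repetitions give many passes.* Fix an outcome and an element $e$. Let $q_e$ be the number of tests that $e$ passes, and let $p_e$ be the number of right tests of width 1 that it passes. We show that
$$k_e\le(2g+3)(1+p_e)+q_e.\tag{4}$$

Choose $k_e$ disjoint intervals that reveal $e$, and call them *windows*. The *hull* of a window is the smallest dyadic interval containing it. A window either is a singleton or contains the two middle elements of its hull. So distinct windows have distinct hulls.

Call a window an *anchor* if its hull contains no other window. The hulls of anchors are pairwise disjoint. If there are $a\geq1$ anchors, then $a-1$ dyadic intervals contain an anchor in each half. Each of these yields a passed right test of width 1. Hence there are at most $1+p_e$ anchors.

Every dyadic interval that contains a window also contains an anchor. Assign it to the leftmost anchor that it contains. The intervals assigned to an anchor $V_0$ form a chain $C_{y_0}\subset C_{y_0+1}\subset\cdots$, indexed by level, which starts at the hull of $V_0$. Chains of different anchors have no member in common, and each hull lies on one chain.

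Let $V_1,\dots,V_r$ be the windows to the right of $V_0$ whose hulls lie on the chain of $V_0$. Let the levels of these hulls be $y_1<\dots<y_r$, so $y_0<y_1$. Since $V_i$ contains the two middle elements of $C_{y_i}$, the interval $C_{y_i-1}$ is the left half of $C_{y_i}$. Consequently $V_{i+1}$ contains an element to the right of $C_{y_i}$. Being disjoint from $V_i$, it lies entirely to the right of $V_i$, and hence entirely to the right of $C_{y_i-1}$.

For $1\le i<r$, let $R_i$ be the smallest range containing $[y_i-1,y_{i+1}]$. Its width is at least 2, and by minimality its midpoint lies in $\{y_i,\dots,y_{i+1}-1\}$. So the ranges $R_i$ are distinct. If the lower end of $R_i$ is below $y_0$, then $R_i$ has $y_0$ in its interior. This holds for at most one range of each width $2,4,\dots,h$, and thus for at most $g$ indices $i$.

For each other index, write $R_i=[j,j+\rho]$. Then $y_0\le j\le y_i-1$ and $y_{i+1}\le j+\rho$. The right test with range $R_i$ and $A=C_j$ has $V_0\subseteq A$ and $V_{i+1}\subseteq B$, so $e$ passes it.

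Thus $r$ is at most $g+1$ plus the number of passed right tests whose interval $A$ lies on this chain. The same argument applies on the left. Counting the anchor itself and summing over all chains gives (4).

Finally, there are $g+1$ widths and two sides. So (3) gives $\mathbb E\sum_ep_e\le\Lambda$ and $\mathbb E\sum_eq_e\le2(g+1)\Lambda$. By (4), we obtain $\mathbb E\sum_ek_e\le(2g+3)|\mathcal E|+(4g+5)\Lambda$. ∎

### A.6 Proof of Theorem 2 and Corollary 1

For each $G\in\mathcal G_w$, fix a sequence as in Definition 3 and its program from Lemma 1, with $T=cS$ phases. All constants below depend only on $\mathcal R$.

The rightmost branches of the terms $x_w(v)$ contain $(N-1)wd$ distinct subterms with root $\circ$. Each requires an allocation, so $W\in\Omega(n)$. Lemma 2(c) gives $T\ge wd$, so $S\in\Omega(\log^3n)$.

For the trade-off, let $K$ be a sufficiently large constant. If $\log(n/S)\le K\log w$, the claim follows from $W\in\Omega(n)$. Otherwise put
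$$\mu=\lfloor w-4-\log(T+1)\rfloor,\qquad m=2^\mu.$$
Then $8(T+1)\le M$. Since $n\in\Theta(2^ww^3)$, we have $\mu\ge\log(n/S)-O(\log w)$. By the choice of $K$, this gives $\mu\ge\frac12\log(n/S)$ and $m\ge16w^2$.

Let the input be the random graph $G_{w,m}$. The annotated phases then become random variables. Define the *periods* of a vertex $v\geq1$ to be the pairwise disjoint intervals
$$(\theta(v,l),\theta(v,l+3)],\qquad l=0,3,6,\dots,\quad l+3\le w.$$
By Lemma 2(c), the maps $\alpha=\theta(\cdot,l)$ and $\beta=\theta(\cdot,l+1)$ satisfy the hypothesis of Lemma 3. They depend on the graph, which is harmless because that lemma covers all maps simultaneously. By Lemma 2(d), with probability at least $1/2$, for each of these $l$ at least $|\mathcal E|/16$ short slots $(v,i)$ are revealed by the corresponding period of $v$. So for large $w$,
$$\mathbb E\,\big|\{((v,i),J)\mid(v,i)\in\mathcal E,\ J\text{ is a period of }v\text{ that reveals }(v,i)\}\big|\ \ge\ \frac{\lfloor w/3\rfloor\,|\mathcal E|}{32}\ \ge\ \frac{w|\mathcal E|}{100}.\tag{5}$$

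Now restrict the sets $F_J$ to short slots, and let $Z_e$ be the neighbour in slot $e$. Choose $h=2^g$ with $w\le h<2w$, and append empty phases until there are $2^h$. These have entropy 0, and $m\ge4h^2$. By Lemma 2(b), Lemma 4 applies with $L=cW$.

Entropy is at most the expected length in a prefix-free code, and $T\le2^w\in O(W)$. So Lemma 2(a) gives
$$\sum_tH(X_t)\in O(W).\tag{6}$$
Lemma 4 together with (5) and (6) yields
$$\frac{w|\mathcal E|}{100}\ \le\ (2g+3)|\mathcal E|+O\Big(\frac{gW}\mu\Big).$$
Since $g\le1+\log w$, the first term on the right is at most half of the left-hand side for large $w$. Hence $W\in\Omega(\mu w|\mathcal E|/\log w)$. The theorem follows from $w|\mathcal E|\in\Theta(n)$, $\mu\ge\frac12\log(n/S)$ and $\log w\in\Theta(\log\log n)$.

For Corollary 1, let $n_w$ be the size of the terms in $\mathcal G_w$. Apply the theorem with $W=\mathrm{irc}_{\mathcal R}(n_w+1)$ and $S=\mathrm{pirc}_{\mathcal R}(n_w+1)$, or with their restrictions to the terms $f(G)$. If one of these values is infinite, there is nothing to prove. In case (a) we get $\log(n_w/S)\in O(\log\log n_w)$. In case (b) we have $\log(n_w/S)\in\Omega(\log n_w)$, which gives the bound on $W$. Both conclusions extend to all $n$, because the measures are monotone and $n_{w+1}/n_w$ is bounded. ∎

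### A.7 Proof of Theorem 3

We keep the setting of Section A.6. Now $\mu\in\Theta(w)$, and $T\le K'wd$ for some integer constant $K'$. Let $\lambda=200K'$.

The periods of a vertex are disjoint, so at most $w/200$ of them are longer than $\lambda d$. If we omit these periods from (5), the expectation is still at least $w|\mathcal E|/200$. Each remaining period lies within one of the intervals
$$J_k=(k\lambda d,(k+2)\lambda d],\qquad k\ge0.$$
By Lemma 2(c), each period has length at least $3d$. So $J_k$ contains at most $\lambda$ periods of any vertex. Therefore
$$\sum_k\mathbb E|F_{J_k}|\ \ge\ \frac{w|\mathcal E|}{200\lambda}.$$

Let $Z=(Z_e)_{e\in\mathcal E}$. Since $X_J$ determines $F_J$, we have
$$\mu|\mathcal E|=H(Z)\le H(X_J)+H(Z\mid X_J)\le H(X_J)+\mu\,(|\mathcal E|-\mathbb E|F_J|).$$
So $H(X_J)\ge\mu\,\mathbb E|F_J|$ for each interval $J$. Each phase belongs to at most two intervals $J_k$, and hence
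$$2\sum_tH(X_t)\ \ge\ \sum_kH(X_{J_k})\ \ge\ \frac{\mu w|\mathcal E|}{200\lambda}\ \in\ \Omega(n\log n).$$
By (6), $W\in\Omega(n\log n)$. ∎
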